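\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\DL}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ax}{\mathsf{ax}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Type}{\mathsf{Type}}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Fails}{\mathsf{Fails}}
\newcommand{\isa}{\sqsubseteq}

\begin{document}
\title{Limits of Consequence-Based Reasoning\\ and Axiom Pinpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consequence-based algorithms reason by closing an ontology under inference rules,
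and they yield pinpointing formulae as a by-product. For \DL{ALC}, the number of
rules is single exponential in the number $n$ of names of a normalized TBox. We
determine for which logics between \DL{ALC} and \DL{ALCHOIQ} this is possible.
Suppose that the logic has inverse roles and counting, and either has nominals or
is interpreted over finite models. Then every sound and complete calculus needs
$2^{2^{\Omega(n)}}$ rules, and some pinpointing formulae need monotone circuits of
this size. If rules have polynomially many premises and nothing is deleted, that
many consequences are derived from a single consistent TBox. In all other cases,
there are calculi and circuits that are single exponential in $n$ and the bit length
of numbers. The lower bounds are unconditional, and use TBoxes with $2^{\Theta(n)}$
axioms. Since finite-model reasoning in \DL{ALCIF} takes time $2^{O(n)}$, saturation
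and pinpointing in this logic are exponentially more expensive than reasoning.
\end{abstract}

\section{Introduction}

Description logics (DLs) are used to write large terminologies in the life sciences,
as well as conceptual schemas of databases. Whoever maintains such an ontology needs
to know what follows from it and, when a consequence is unwanted, which axioms are
responsible. The second task is called \emph{axiom pinpointing}~\cite{SC03}. Its
answer is often given as a \emph{pinpointing formula}: a monotone Boolean formula
that is true exactly on the sub-ontologies that entail the
consequence~\cite{BP10a,BP10t}.

\emph{Consequence-based} algorithms serve both tasks. They close the ontology under
a set of inference rules, and have been designed for ever more expressive logics,
from \DL{EL} up to \DL{SROIQ}~\cite{BBL05,Kaz09,SKH11,Bate18,TCH21}. Ozaki and
Pe\~naloza~\cite{OP18} gave an abstract definition of these algorithms, and showed
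that each of them extends to pinpointing. For \DL{ALC}, the extension still runs in
exponential time. Much of the appeal of the approach is that it tends to match the
best decision procedures. It is natural to ask whether it always can, or whether
there is a DL in which every calculus is far more expensive than reasoning itself.

This question needs the right measure. Every consequence of $m$ axioms has a
pinpointing formula of size about $2^m$, which is found by trying all
sub-ontologies. What separates a real calculus from this brute force is that its cost
is governed by the signature. The \DL{ALC} calculus of~\cite{SKH11} has $2^{O(n^2)}$
rule instances over $n$ names, however many normalized axioms the ontology contains.
We therefore measure costs in terms of $n$.

In this work, we answer the question for all extensions of \DL{ALC} with role
hierarchies, nominals, inverse roles, and counting (functionality or qualified number
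restrictions), over arbitrary and over finite models. Call such a setting \emph{hard}
if it has inverse roles and counting, together with nominals or finite models. In
every other setting, single exponential calculi exist. In the hard settings, we prove
three lower bounds, using TBoxes with $2^{\Theta(n)}$ axioms.
\begin{enumerate}
\item Pinpointing formulae can require size $2^{2^{\Omega(n)}}$, even when they are
written as monotone circuits. This holds regardless of how they are computed.
\item Every sound and complete calculus has $2^{2^{\Omega(n)}}$ rules. Hence some
inferences are exponentially long, whatever auxiliary statements, strategy, or
redundancy elimination is used.
\item Every sound and complete calculus with polynomially many premises per rule,
applied without deletion, derives $2^{2^{\Omega(n)}}$ consequences from some
\emph{consistent} TBox. This holds even if it has infinitely many rules and
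arbitrarily long consequences.
\end{enumerate}
No assumption from complexity theory is needed. The most notable hard setting is
\DL{ALCIF} over finite models, where reasoning takes only $2^{O(n)}$ time. On our
TBoxes, reasoning is thus polynomial in the number of axioms, while pinpointing and
saturation are exponential in a power of it. We obtain the same gap for
automata-based pinpointing, and for a simple kind of class diagrams.

These results explain a division in the literature on finite models. For unary
inclusion dependencies, DL-Lite, and Horn DLs, finite-model reasoning can be carried
out by rules that reverse cycles~\cite{CKV90,Ros08,ILS14}. With disjunction, the known
algorithms solve systems of linear inequalities instead~\cite{Cal96,LST05}. Our TBoxes
can be chosen to be Horn except for one disjunction. Thus, no single exponential
calculus extends cycle reversion even that far.

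Earlier impossibility results for calculi restrict the statements that may be
derived. Finite implication of functional and unary inclusion dependencies has no
axiomatization with boundedly many premises, if only dependencies are
derived~\cite{CKV90}. Kr\"otzsch~\cite{Kro11} bounds from below the arity of Datalog
calculi for OWL~EL. Monotone circuits have been used to show limits of
Datalog~\cite{ACY95}, of constraint propagation~\cite{BKNW09}, and of query
rewriting~\cite{GKK14}. Like the first two of these works, we use perfect matchings.
Their monotone complexity was shown to be superpolynomial by Razborov~\cite{Raz85},
and exponential by Cavalar et al.~\cite{CGRSS25}, whose argument we adapt. The upper
bounds recast type elimination~\cite{Pra79} and the method of
inequalities~\cite{LST05}. To our knowledge, the classification, the separation from
finite-model reasoning, and the bound for runs on consistent inputs are new.

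\section{Preliminaries}

We first recall pinpointing for an arbitrary monotone entailment relation, and then
describe the logics that we classify.

\subsection{Axiom Pinpointing}

An ontology $\T$ is a finite set of axioms. Each axiom $\alpha$ carries its own
propositional variable $\lab(\alpha)$. A valuation $\V$ selects the sub-ontology
$\T_\V$ of those axioms whose variables are true. A \emph{monotone circuit} is built
from variables and the two constants by binary $\wedge$- and $\vee$-gates, and its
\emph{size} is the number of these gates. A \emph{pinpointing circuit} for $\alpha$
w.r.t.\ $\T$ is a monotone circuit that is true under $\V$ iff
$\T_\V\models\alpha$. Pinpointing formulae are the special case without shared
subcircuits. Sharing can save superpolynomially already for reachability
(see~\cite{FKR25}), so it matters that our lower bounds allow it.

The \emph{dual} of a monotone circuit is obtained by exchanging $\wedge$ with $\vee$,
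and true with false. On the complemented input, it computes the complemented output.

\subsection{Description Logics}

A \emph{signature} $\Sigma$ is a finite set of concept, role, and individual names,
and $n$ always denotes its size. An \emph{atom} is a concept name or $\top$; in logics
with nominals (\DL{O}), it can also be $\{o\}$ for an individual name $o$. A
\emph{role} is a role name $r$; in logics with inverse roles (\DL{I}), it can also be
$r^-$. A \emph{TBox} is a finite set of axioms of the forms in
Table~\ref{tab:ax}. Conjunctions and disjunctions are treated as sets, with the empty
ones written $\top$ and $\bot$. The axiom $\func(R)$ abbreviates
$\top\isa{\le}1\,R.\top$. Arbitrary TBoxes can be brought into this normal form by
introducing names, and $n$ counts the names after this step. All numbers $q$ are
smaller than $2^\ell$, where $\ell\ge1$.

\begin{table}[tb]
\caption{Axioms in normal form, for atoms $A,B,A_i,B_j$ and roles $R,S$.}
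\label{tab:ax}
\centering
\begin{tabular}{@{}l@{\quad}l@{}}
\toprule
clauses & $A_1\sqcap\dots\sqcap A_i\isa B_1\sqcup\dots\sqcup B_j$\\
edge axioms & $A\isa\forall R.B$,\quad $\exists R.A\isa B$,\quad
  $R\isa S$ (with \DL{H})\\
successor axioms & $A\isa\exists R.B$,\quad $\func(R)$ (with \DL{F}),\\
 & $A\isa{\ge}q\,R.B$,\quad $A\isa{\le}q\,R.B$ (with \DL{Q})\\
\bottomrule
\end{tabular}
\end{table}

The semantics is the usual one. An interpretation has a non-empty domain, and maps
concept names to subsets, nominals to singletons, and role names to binary relations.
The role $r^-$ is the converse of $r$, and ${\ge}q\,R.B$ and ${\le}q\,R.B$ bound the
number of $R$-successors in $B$.

A \emph{setting} consists of a logic and a semantics. The logic is \DL{ALC} extended
with any of \DL{H}, \DL{O}, \DL{I}, and possibly with \emph{counting}, that is,
\DL{F} or \DL{Q}. The semantics admits either all models or only the finite ones.
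Entailment and consistency always refer to the setting at hand. A setting is
\emph{hard} if it has inverse roles and counting, and in addition nominals or the
finite semantics. Otherwise it is \emph{tame}.

\begin{example}
Consider the \DL{ALCIF} TBox with the axioms
\begin{align*}
A\isa\exists r.B &: \ax_1, & \func(r^-) &: \ax_2, &
B\isa A &: \ax_3, & A\isa\forall r.A &: \ax_4.
\end{align*}
The first two axioms provide an injection from $A$ into $B$. With either of the other
two, its image lies inside $A$. A finite set has no injection into a proper subset.
Hence $A\isa B$ follows over finite models, with the pinpointing formula
$\ax_1\wedge\ax_2\wedge(\ax_3\vee\ax_4)$. Over arbitrary models it does not follow, as
an infinite $r$-chain shows.
\end{example}

\section{Consequence-based Calculi}

We use the abstract notion of rule from~\cite{OP18}, and split rules with several
conclusions into rules with one.

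\begin{definition}[Calculus]
A \emph{calculus} for $\Sigma$ is a set $\R$ of \emph{rules} $\Pi\to\beta$, where
$\Pi$ is a finite set of consequences, the \emph{premises}, and $\beta$ is a
consequence. \emph{Consequences} are arbitrary objects, and include the axioms over
$\Sigma$. The \emph{saturation} $\sat_\R(\T)$ is the least set that contains $\T$ and
is closed under $\R$. Its elements are \emph{derived} from $\T$.

The calculus is \emph{sound} if it derives $\top\isa\bot$ only from inconsistent
TBoxes over $\Sigma$, and \emph{complete} if it does so from all of them. It is
\emph{correct} if the clauses over $\Sigma$ that it derives from any such TBox are
exactly the entailed ones.
\end{definition}
A rule schema stands for the set of its instances. A side condition asking that an
axiom be present is a premise. Apart from this, the definition is very liberal: a
calculus may be infinite or undecidable, may depend on $\Sigma$ and $\ell$ in any way,
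and may derive statements in any language. Its \emph{size} $\|\R\|$ is the sum of
$|\Pi|+1$ over its rules.

Calculi are linked to circuits by the pinpointing extension of~\cite{OP18}. We apply
it in rounds and share subformulae, as is done for provenance in~\cite{DMRT14}.

\begin{lemma}\label{lem:ext}
For every finite calculus $\R$ and TBox $\T$, there is a monotone circuit of size at
most $\|\R\|^2$ that has, for each consequence $\beta$, a node that is true under
$\V$ iff $\beta\in\sat_\R(\T_\V)$.
\end{lemma}
\begin{proof}
Let $\varphi^0_\beta$ be $\lab(\beta)$ if $\beta\in\T$, and false otherwise. Put
\[
\varphi^{i+1}_\beta:=\varphi^i_\beta\vee
 \bigvee_{(\Pi\to\beta)\in\R}\ \bigwedge_{\gamma\in\Pi}\varphi^i_\gamma .
\]
Then $\varphi^i_\beta$ is true iff $\beta$ is derived from $\T_\V$ within $i$ rounds.
Each round costs at most $\|\R\|$ gates, and $\|\R\|$ rounds suffice. \qed
\end{proof}

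In a tame setting, models can be assembled from local pieces. The pieces that must be
discarded can then be found by rules.

\begin{theorem}\label{thm:tame}
In a tame setting, every signature has a correct calculus of size $2^{O(n^2\ell)}$
with at most two premises per rule. This calculus, and a pinpointing circuit for any
clause w.r.t.\ any TBox, can be computed in time $2^{O(n^2\ell)}$.
\end{theorem}
\begin{proof}
A \emph{type} is a set of atoms that contains $\top$. A \emph{link} $e=(t,\rho,t')$
consists of two types and a set $\rho$ of roles; it describes an ordered pair of
elements. With inverse roles, let $\bar e:=(t',\{R^-\mid R\in\rho\},t)$. A
\emph{profile} $P$ gives, for each role $R$ and atom $B$, a number of $R$-successors
in $B$, counted up to $2^\ell$. The profile $P\oplus e$ adds one, up to this cap, to
the entries with $R\in\rho$ and $B\in t'$.

Clauses are violated by types, edge axioms by links, and successor axioms by a type
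together with a profile. We write $\ok(t)$, $\ok(e)$, and $\ok(t,P)$ for the
conjunction of the statements ``$\alpha\notin\T$'' over all axioms $\alpha$ that are
violated by $t$, by $e$ or (if defined) $\bar e$, and by $(t,P)$, respectively.

A \emph{context} $\nu$ is a set of types, each containing a nominal, such that every
nominal lies in exactly one of them. Without nominals, the only context is empty. Let
$J:=2^\ell\cdot2n(n+1)$. For each context, fix a list $t_1,\dots,t_h$ that contains
each type of $\nu$ once and each type without nominals $J$ times. For the types in
this list, and for each link $e=(t,\rho,t')$ between them, consider the equations
\begin{align*}
\Sum(t,P,j)&=\Sum(t,P,j-1)\vee
 \bigvee_{\substack{e'=(t,\rho',t_j)\\ P'\oplus e'=P}}
 \bigl(\Sum(t,P',j-1)\wedge\Link(e')\bigr),\\
\Type(t)&=\ok(t)\wedge\bigvee_P\bigl(\ok(t,P)\wedge\Sum(t,P,h)\bigr),\\
\Link(e)&=\ok(e)\wedge\Type(t')\wedge\Back(e),
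\end{align*}
where $\Sum(t,P,0)$ is true iff $P$ is zero. If the logic has both inverse roles and
counting, we set
\[
\Back(e)=\bigvee_P\bigl(\ok(t',P\oplus\bar e)\wedge\Sum(t',P,h)\bigr),
\]
and otherwise $\Back(e)$ is true. Each context has its own copy of these variables.
For a clause $\alpha$, let $\Fails(\alpha)$ be the disjunction of
$\Type(t)\wedge\bigwedge_{t'\in\nu}\Type(t')$ over all contexts $\nu$ and all types
$t$ in their lists that violate $\alpha$. We claim that $\Fails(\alpha)$ is true in
the greatest solution iff $\T\not\models\alpha$.

Take a model of $\T$ that violates $\alpha$, and let $\nu$ consist of the types of its
named elements. Make $\Type$ and $\Link$ true on the realized types and links, and
compute $\Sum$ and $\Back$ from them. The profile of an element is attained by at most
$J$ of its neighbours, and also by any given element together with at most $J$ others.
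These neighbours can be assigned to distinct positions of the list. Hence every true
variable has a true right-hand side, and so is true in the greatest solution. It
follows that $\Fails(\alpha)$ is true.

Conversely, let $\nu$ and $t$ witness $\Fails(\alpha)$. Suppose first that the logic
has inverse roles and counting. By tameness, it has no nominals and infinite models
are allowed. We build a tree whose root has type $t$, with one child for each link in
the sum that witnesses $\Type(t)$. A node reached through a link $e$ obtains its
children from the sum that witnesses $\Back(e)$. Counting its parent, it has the
profile $P\oplus\bar e$. Thus no axiom of $\T$ is violated, but $\alpha$ is.

In the remaining cases, take as domain the positions $j$ with $\Type(t_j)$ true, and
give $j$ the type $t_j$. Connect $j$ to the positions used in a sum that witnesses
$\Type(t_j)$, through the roles of the corresponding links. Nominals denote
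singletons. Edge axioms hold, because each edge comes from a link that violates none.
Without inverse roles, each element has exactly its chosen profile. Without counting,
it may receive further edges, but these do not harm existential restrictions. We
obtain a finite model of $\T$ that violates $\alpha$. This proves the claim for both
semantics.

The equations have total size $2^{O(n^2\ell)}$. Make them binary through auxiliary
variables, and introduce a consequence $\neg v$ for each variable $v$. An equation
$v=u\wedge u'$ yields the rules $\{\neg u\}\to\neg v$ and $\{\neg u'\}\to\neg v$, and
$v=u\vee u'$ yields $\{\neg u,\neg u'\}\to\neg v$. If $v$ is the constant false, we add
$\emptyset\to\neg v$, and if $v$ is ``$\alpha\notin\T$'', we add
$\{\alpha\}\to\neg v$. These rules derive $\neg v$ iff $v$ is false in the greatest
solution. Finally, we add $\{\neg\Fails(\alpha)\}\to\alpha$ for every clause $\alpha$.
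A derived clause may act as an axiom in later steps, which is harmless because it is
entailed. The circuits are given by Lemma~\ref{lem:ext}. \qed
\end{proof}

\section{Encoding Matchings}

In a hard setting, a small TBox can force exponentially many classes to have the same
finite size. We use this to encode perfect matchings.

Let $N=2^k$. The signature $\Sigma_k$ has the role names $r,s$ and the concept names
$X_i^b,Y_i^b,S_i^b$ for $1\le i\le k$ and $b\in\{0,1\}$. The TBox $\B_k$ consists of
the following axioms, for all $i$ and $b$, all $j<i$, and all $C\in\{X,Y,S\}$:
\begin{gather*}
\top\isa C_i^0\sqcup C_i^1,\qquad C_i^0\sqcap C_i^1\isa\bot,\\
X_j^0\sqcap X_i^b\isa S_i^b,\qquad
X_1^1\sqcap\dots\sqcap X_{i-1}^1\sqcap X_i^b\isa S_i^{1-b},\\
S_i^b\isa\forall s.X_i^b,\qquad Y_i^b\isa\forall r.X_i^b,\\
\top\isa\exists s.\top,\qquad\top\isa\exists r.\top,\qquad
\func(s^-),\qquad\func(r^-).
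\end{gather*}
Every element $d$ of a model thus carries two numbers
$x(d),y(d)\in\{0,\dots,N-1\}$, written in binary by the $X$- and $Y$-names. Its
$s$-successors have the $x$-value $x(d)+1$ modulo $N$, and its $r$-successors have the
$x$-value $y(d)$. If the setting allows infinite models, then it has nominals. In that
case we add an individual name $o$ and the axiom
$X_1^0\sqcap\dots\sqcap X_k^0\isa\{o\}$, a device due to Tobies~\cite{Tob00}.

A \emph{graph} is a set $G$ of edges of the complete bipartite graph with $N$ left and
$N$ right vertices. For an edge $(u,v)$, whose ends have the bits $u_i$ and $v_i$, let
$\alpha_{uv}$ be the clause
\[
X_1^{u_1}\sqcap\dots\sqcap X_k^{u_k}\sqcap
Y_1^{v_1}\sqcap\dots\sqcap Y_k^{v_k}\isa\bot .
\]
We define $\T_G:=\B_k\cup\{\alpha_{uv}\mid(u,v)\notin G\}$. All these TBoxes are
subsets of $\T_\emptyset$, which has at most $6k+3$ names and $N^2+O(k^2)$ axioms.

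\begin{lemma}\label{lem:enc}
In a hard setting, $\T_G$ is consistent iff $G$ contains a perfect matching.
\end{lemma}
\begin{proof}
Let $\pi\subseteq G$ be a perfect matching, viewed as a permutation. On the domain
$\{0,\dots,N-1\}$, put $x(d)=d$ and $y(d)=\pi(d)$. Let $s$ map $d$ to $d+1$ modulo
$N$, let the $S$-names encode this value, let $r$ map $d$ to $\pi(d)$, and let $o$
denote $0$. This is a finite model of $\T_G$.

Conversely, take a model, and choose an $s$-successor and an $r$-successor for each
element. Both choices are injective, since $s^-$ and $r^-$ are functional. The first
injects the class of elements with $x$-value $u$ into the class with $x$-value $u+1$,
cyclically. In the presence of the nominal, each class therefore has at most one
element. So the model is finite in every case, and all classes have the same size
$z>0$. The choice of $r$-successors is then a bijection, and so each $y$-value also
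occurs exactly $z$ times. The pairs $(x(d),y(d))$ form a $z$-regular bipartite
multigraph whose edges lie in $G$. By Hall's theorem, it has a perfect matching. \qed
\end{proof}

\begin{example}
Let $N=4$ and $G=(\{0,1,2\}\times\{0,1\})\cup(\{3\}\times\{2,3\})$. Every vertex has a
neighbour, and without the nominal $\T_G$ has an infinite tree model. In a finite
model, $r$ would inject three classes of equal size into two.
\end{example}

The construction needs very little disjunction. We can replace the $3k$ axioms
$\top\isa C_i^0\sqcup C_i^1$ by the single axiom $\top\isa Z^0\sqcup Z^1$, together
with $\top\isa\exists r_{C,i}.\top$ and $\exists r_{C,i}.Z^b\isa C_i^b$ for fresh roles
$r_{C,i}$. The new axioms entail the old ones. The model built from $\pi$ extends to
them: put $0$ in $Z^0$ and all other elements in $Z^1$, and let $r_{C,i}$ map the
elements of $C_i^b$ to $b$. Hence all the lower bounds below hold, up to constants,
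for TBoxes that are Horn except for one axiom.

We next need a fact about monotone circuits on graphs. From now on, $k$ is
sufficiently large, and
\[
w:=\lfloor N^{1/7}\rfloor,\qquad a:=4wk,\qquad \kappa:=16aw,\qquad
\lambda:=(2w\kappa)^2=2^{14}w^6k^2\le N/16 .
\]
Let $c$ be a uniformly random colouring of the $2N$ vertices with $0$ and $1$. Let
$G_c$ consist of the edges whose ends have the same colour. If an odd number of
vertices have colour $1$, then $G_c$ has no perfect matching. This happens with
probability $1/2$.

The next two lemmas follow the approximation argument of Cavalar et
al.~\cite{CGRSS25}, with an elementary form of the spread lemma
of~\cite{ALWZ21}. We give the proofs because we need a one-sided statement with an
exponentially small error.

\begin{lemma}\label{lem:sun}
Let $1\le j\le2w$. Every family of more than $\lambda^j$ matchings with $j$ edges has a
subfamily $\F'$ with at least two members, all containing a matching $M_0$, such that
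\[
\Pr\nolimits_c[\,M_0\subseteq G_c\text{ and no member of $\F'$ is contained in }
G_c\,]\le2^{-a}.
\]
\end{lemma}
\begin{proof}
Order the edges of each matching, and assign each vertex at random to one of $j$
blocks. A matching is \emph{aligned} if, for each $i$, both ends of its $i$-th edge lie
in block $i$. This has probability $j^{-2j}$. We can thus fix the blocks so that more
than $\kappa^{2j}$ members of the family are aligned. An aligned matching is determined
by the set of vertices that it covers.

Let $K$ be a maximal set of vertices that is covered by at least a $\kappa^{-|K|}$
fraction of the aligned members, and let $\F'$ consist of those that cover it. As
$|K|\le2j$, we have $|\F'|>1$. For $M\in\F'$, let $U_M$ be the set of its vertices
outside $K$. By maximality, a uniformly random $M\in\F'$ satisfies
\begin{equation}\label{eq:spread}
\Pr\nolimits_M[U\subseteq U_M]\le\kappa^{-|U|}\qquad\text{for every set $U$ of vertices.}
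\end{equation}
Let $M_0$ consist of the edges that join two vertices of $K$ in the same block. It is
contained in every member of $\F'$.

Fix the colours of $K$. If a block contains exactly one vertex of $K$, its
\emph{target} is the colour of that vertex; otherwise its target is $0$. A vertex
outside $K$ is \emph{good} if it has the target colour of its block. These events are
independent and have probability $1/2$. If $M_0\subseteq G_c$ and all vertices of $U_M$
are good, then $M\subseteq G_c$. It thus suffices to show that some $U_M$ is entirely
good with probability at least $1-2^{-a}$.

Let $W$ contain each vertex outside $K$ independently with probability
$\theta:=1/(2a)$. Let $Z$ be the average over $M\in\F'$ of
$\theta^{-|U_M|}\mathbf{1}[U_M\subseteq W]$. Then $\mathbb{E}Z=1$, and
by~\eqref{eq:spread},
\[
\mathbb{E}Z^2=\mathbb{E}_{M,M'}\,\theta^{-|U_M\cap U_{M'}|}
\le\mathbb{E}_M\sum_{U\subseteq U_M}(\theta\kappa)^{-|U|}
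\le\Bigl(1+\frac1{8w}\Bigr)^{4w}<2 .
\]
By the Cauchy--Schwarz inequality, $W$ contains some $U_M$ with probability at least
$1/2$. The union of $a$ independent copies of $W$ does so with probability at least
$1-2^{-a}$. This union contains each vertex independently with probability at most
$1/2$, so the same bound holds for the set of good vertices. \qed
\end{proof}

\begin{lemma}\label{lem:match}
If a monotone circuit of size at most $2^w$ on graphs accepts at least half of the
perfect matchings, then it accepts $G_c$ with probability at least $1-2^{-w}$.
\end{lemma}
\begin{proof}
We assign to each node a family of matchings with at most $w$ edges, such that at most
$\lambda^j$ members have $j$ edges. Such a family has at most $N^w$ members. The
variable for an edge $e$ receives $\{\{e\}\}$, true receives $\{\emptyset\}$, and false
receives $\emptyset$. At an $\vee$-gate, we start with the union of the two input
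families. At an $\wedge$-gate, we start with those unions of one member from each that
are matchings. While more than $\lambda^j$ members have $j$ edges for some $j$, we
replace the subfamily $\F'$ from Lemma~\ref{lem:sun} by $M_0$. Each replacement shrinks
the family, so there are at most $N^{2w}$ of them. Finally, we \emph{drop} all members
with more than $w$ edges.

Call $c$ \emph{bad} if the event of Lemma~\ref{lem:sun} occurs for some replacement at
some gate. This has probability at most $2^wN^{2w}2^{-a}\le2^{-w}$. Induction over the
circuit gives two properties of each node.
\begin{enumerate}
\item[(i)] If the node accepts a perfect matching $\pi$, and $\pi$ contains no dropped
matching, then $\pi$ contains a member of its family.
\item[(ii)] If $c$ is not bad and $G_c$ contains a member of its family, then the node
accepts $G_c$.
\end{enumerate}
A random perfect matching contains $j\le2w$ given edges with probability at most
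$(2/N)^j$. It thus contains one of $\lambda^j$ given matchings with $j$ edges with
probability at most $8^{-j}$. In particular, it contains a dropped matching with
probability at most $2^w\sum_{j>w}8^{-j}\le1/4$. By~(i), it contains a member of the
output family with probability at least $1/4$. The non-empty members account for at
most $\sum_{j\ge1}8^{-j}=1/7$. So the empty matching belongs to the output family, and
by~(ii) the circuit accepts $G_c$ whenever $c$ is not bad. \qed
\end{proof}

\section{The Lower Bounds}

For this section, we fix a hard setting. Given a monotone circuit $C$ over the labels
of $\T_\emptyset$, set the labels of $\B_k$ to true, take the dual, and read
$\lab(\alpha_{uv})$ as the variable for the edge $(u,v)$. The result is a monotone
circuit $C^*$ of the same size, which accepts a graph $G$ iff $C$ rejects $\T_G$.

\begin{theorem}\label{thm:size}
Every pinpointing circuit for $\top\isa\bot$ w.r.t.\ $\T_\emptyset$ has size greater
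than $2^w$. Every sound and complete calculus for $\Sigma_k$ has at least $2^{w/5}$
rules.
\end{theorem}
\begin{proof}
Let $C$ be a pinpointing circuit. By Lemma~\ref{lem:enc}, $C^*$ accepts all perfect
matchings, and rejects $G_c$ with probability at least $1/2$. By
Lemma~\ref{lem:match}, its size exceeds $2^w$.

Now let $\R$ be sound and complete, with $g<2^{w/5}$ rules. Discard every rule with a
premise that is neither in $\T_\emptyset$ nor the conclusion of a rule; such a rule
never applies to a subset of $\T_\emptyset$. What remains has size at most
$g(g+|\T_\emptyset|+1)\le2\cdot2^{2w/5}$. Lemma~\ref{lem:ext} then yields a pinpointing
circuit of size at most $2^w$, a contradiction. \qed
\end{proof}

Practical reasoners choose an order of rule applications and delete redundant
consequences. This does not avoid Theorem~\ref{thm:size}. Consider any procedure that
applies only rules of a sound calculus, and refutes every inconsistent $\T_G$. The
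rules that it uses on these inputs derive $\top\isa\bot$ from exactly the inconsistent
$\T_G$, which is all that the proof needs. So it uses at least $2^{w/5}$ different
rules, and under any encoding one of them takes $\Omega(w)$ bits to write down.

Theorem~\ref{thm:size} still leaves a possibility open. A calculus might have a huge
number of rules, of which only a few apply before a contradiction is found. We now
show that saturation is expensive even when there is no contradiction to find. The
TBoxes in question are the $\T_\pi$, where $\pi$ is a perfect matching; each has a
model with $N$ elements.

The idea is to keep only the consequences that are derived from most $\T_\pi$. If
saturations are small, there are few of them. Any refutation must at some point leave
this set, and Lemma~\ref{lem:match} shows that each way of leaving it is almost never
available for $\T_{G_c}$.

\begin{theorem}[Cost of Saturation]\label{thm:run}
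Let $\R$ be a sound, possibly infinite, calculus for $\Sigma_k$ with at most $p\ge1$
premises per rule. Let $\mu$ be the expected size of $\sat_\R(\T_\pi)$ for a uniformly
random perfect matching $\pi$. If $\mu\le2^{w/(14p)}$, then $\R$ derives $\top\isa\bot$
from $\T_{G_c}$ with probability at most $2^{-w/2}$. In particular, if $\R$ is complete,
then $\mu>2^{w/(14p)}$.
\end{theorem}
\begin{proof}
Let $\Phi$ be the set of consequences that belong to $\sat_\R(\T_\pi)$ with probability
greater than $1/2$. Each $\alpha_{uv}$ lies in $\T_\pi$ with probability $1-1/N$, so
$\T_\emptyset\subseteq\Phi$. By soundness and Lemma~\ref{lem:enc}, $\top\isa\bot$ is
not in $\Phi$. Linearity of expectation gives $|\Phi|\le2\mu$. Since $\mu\ge3$, the
number $f:=|\Phi|+1$ satisfies $f\le\mu^2$, and so $f^{7p}\le2^w$.

Let $\R'$ consist of the rules of $\R$ whose premises and conclusion lie in $\Phi$. The
set $\Phi$ has at most $f^p$ subsets with at most $p$ elements. Hence $\R'$ has at most
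$f^{p+1}$ rules, and $\|\R'\|\le f^{p+2}\le f^{3p}$. Call $\Pi\subseteq\Phi$ an
\emph{exit} if $\R$ has a rule $\Pi\to\beta$ with $\beta\notin\Phi$. There are at most
$f^p\le2^{w/7}$ exits, even if infinitely many rules have them as premises.

Fix an exit $\Pi$, with a rule $\Pi\to\beta$ as above. By Lemma~\ref{lem:ext}, there is
a monotone circuit $C_\Pi$ of size at most $f^{6p}+f\le2^w$ that accepts $\T_G$ iff
$\Pi\subseteq\sat_{\R'}(\T_G)$. Whenever it accepts $\T_\pi$, we have
$\beta\in\sat_\R(\T_\pi)$. As $\beta\notin\Phi$, this happens for at most half of the
perfect matchings. So $C_\Pi^*$ accepts at least half of them, and
Lemma~\ref{lem:match} gives
\[
\Pr\nolimits_c[\,\Pi\subseteq\sat_{\R'}(\T_{G_c})\,]\le2^{-w}.
\]
By the union bound, $\sat_{\R'}(\T_{G_c})$ contains no exit with probability at least
$1-2^{-w/2}$. In that case it is a subset of $\Phi$ that is closed under all rules of
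$\R$. It therefore equals $\sat_\R(\T_{G_c})$, and does not contain $\top\isa\bot$. The
last statement follows because $\T_{G_c}$ is inconsistent with probability at least
$1/2$. \qed
\end{proof}

Both restrictions in Theorem~\ref{thm:run} are needed. Without a bound on the premises,
one can take a rule $\T\to(\top\isa\bot)$ for each inconsistent $\T$. With deletion and
long consequences, one can collect the whole TBox into a single consequence, and let
the last rule decide it. Either way, the work is merely moved into recognizing the
rules.

Choosing $k=\lfloor(n-3)/6\rfloor$ gives $w=2^{\Omega(n)}$. We can now combine
Theorems~\ref{thm:tame}, \ref{thm:size}, and~\ref{thm:run}.

\begin{theorem}[Dichotomy]\label{thm:dich}
Consider TBoxes in normal form over $n$ names, with numbers below $2^\ell$. A tame
setting has correct calculi with two premises per rule, and pinpointing circuits for
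all clauses, of size $2^{O(n^2\ell)}$. In a hard setting, for every large $n$ there is
a signature over which, already for $\ell=1$,
\begin{enumerate}
\item some TBox has only pinpointing circuits of size $2^{2^{\Omega(n)}}$ for
$\top\isa\bot$;
\item every sound and complete calculus has $2^{2^{\Omega(n)}}$ rules; and
\item every sound and complete calculus with $2^{o(n)}$ premises per rule derives
$2^{2^{\Omega(n)}}$ consequences from some consistent TBox.
\end{enumerate}
\end{theorem}
There are only $2^{O(n+\ell)}$ axioms, so trying all sets of axioms gives circuits and
calculi of size $2^{2^{O(n+\ell)}}$. For $\ell=O(n)$, the first two lower bounds are
thus tight up to the constant in the upper exponent.

The algorithms of~\cite{OP18} always continue until no rule applies. For these, we also
obtain a bound in terms of the length of the TBox.

\begin{corollary}\label{cor:short}
In a hard setting, there are TBoxes with $O(k^2)$ symbols from which every correct
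calculus with at most $p$ premises per rule derives more than $2^{w/(14p)}$
consequences.
\end{corollary}
\begin{proof}
Take any inconsistent TBox $\T\supseteq\B_k$ over $\Sigma_k$ of this length. By
correctness, $\sat_\R(\T)$ contains every $\alpha_{uv}$. It hence contains
$\sat_\R(\T_\pi)$ for every $\pi$, and Theorem~\ref{thm:run} applies. \qed
\end{proof}
Finite-model reasoning in \DL{ALCIF} is in ExpTime~\cite{LST05}. By the corollary, this
bound is not achieved by saturating under any correct calculus with polynomially many
premises per rule. An algorithm that stops at the first contradiction avoids
Corollary~\ref{cor:short}, but not Theorem~\ref{thm:run}.

\section{Comparing with Other Methods}

It remains to see that the lower bounds are not caused by the cost of reasoning. The
algorithms of~\cite{Cal96,LST05} are analysed in terms of the length of the TBox. We
give a version of their method whose cost depends only on the signature.

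\begin{theorem}\label{thm:lp}
Whether an \DL{ALCIF} TBox in normal form over $n$ names entails a clause over finite
models can be decided in time $2^{O(n)}$.
\end{theorem}
\begin{proof}
The TBox $\T$ has at most $2^{O(n)}$ axioms. We consider only types that violate no
clause of $\T$. Say that $t'$ is \emph{$R$-compatible} with $t$ if $\ok(t,\{R\},t')$
holds for this link. For each type $t$ and role $R$, we define an acyclic network. Its
nodes are the sets $U$ of atoms, and its source is $\emptyset$. For each $R$-compatible
$t'\not\subseteq U$, it has an arc from $U$ to $U\cup t'$ with label $t'$. If
$\func(R)\in\T$, we keep only the arcs that leave $\emptyset$. Flow may end at any node
that contains all $B$ such that $A\isa\exists R.B$ is in $\T$ for some $A\in t$. Notice
that no label is repeated along a path.

We look for numbers $z_t\ge0$ and, for each $t$ and $R$, a flow of value $z_t$ in the
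corresponding network. Writing $d_R(t,t')$ for its total on the arcs with label $t'$,
we require that
\begin{align}
d_R(t,t')&\ge d_{R^-}(t',t)&&\text{if }\func(R)\in\T,\label{eq:func}\\
z_{t'}&>0&&\text{if }d_R(t,t')>0.\label{eq:pos}
\end{align}

Given a finite model, let $z_t$ count the elements of type $t$. For each $R$, every
element sends one unit along a path labelled by types of its $R$-successors that cover
its existential restrictions. If $R$ is functional, it uses its successor whenever it
has one. Then~\eqref{eq:pos} holds. For~\eqref{eq:func}, each element counted on the
right is the unique $R$-successor of an element counted on the left.

Conversely, scale a non-zero rational solution to integers. Take $z_t$ elements of type
$t$, decompose the flows into paths, and give each element one path for each $R$. If
neither $r$ nor $r^-$ is functional, let $r$ contain all compatible pairs. Otherwise,
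let $R\in\{r,r^-\}$ be functional, and consider two types $t,t'$. Let $D$ be the set of
elements of type $t$ whose $R$-path has the label $t'$. Let $D'$ be the set of elements
of type $t'$ whose $R^-$-path has the label $t$. By~\eqref{eq:func}, we can make the
elements of $D'$ the $R$-successors of distinct elements of $D$. The remaining elements
of $D$ receive an arbitrary successor of type $t'$, which exists by~\eqref{eq:pos}. None
remain if $R^-$ is functional as well. The result is a finite model of $\T$.

Apart from~\eqref{eq:pos}, the conditions form a homogeneous linear system of size
$2^{O(n)}$. Its solutions are closed under sums, so linear programming finds one with
the largest support. If it violates~\eqref{eq:pos}, then $z_{t'}=0$ in all solutions;
we add the equation $d_R(t,t')=0$ and repeat. After $2^{O(n)}$ rounds, the types with
$z_t>0$ are exactly those realized in finite models. A clause is entailed iff none of
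them violates it. \qed
\end{proof}

Thus, over finite models, every subset of $\T_\emptyset$ can be tested for consistency
in time polynomial in $m=|\T_\emptyset|$, while pinpointing circuits have size
$2^{\Omega(m^{1/14})}$. Since polynomial-time algorithms have polynomial-size Boolean
circuits, allowing negation makes these circuits exponentially smaller, although the
logic is monotonic.

The bound on circuits also affects other techniques. Following~\cite{BP10a}, an
\emph{axiomatic automaton} for a TBox is a B\"uchi tree automaton in which each axiom
disables some transitions and initial states. A subset of the TBox must be consistent
iff the automaton that it leaves accepts some tree. A \emph{modular translation} maps
each axiom to a set of axioms in normal form of another setting. A subset of the TBox
must be consistent iff the union of its translations is.

\begin{corollary}
Consider $\T_\emptyset$ in \DL{ALCIF} over finite models. Every axiomatic automaton for
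it has size $2^{2^{\Omega(n)}}$. Every modular translation into a tame setting, with
$n'$ names and numbers below $2^{\ell'}$, satisfies $n'+\ell'=2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
Let the automaton have size $g$, counting its states and the lengths of its
transitions, and let $F$ be its set of accepting states. The states that accept some
tree form the nested fixpoint
$\nu X.\mu Y.\,(F\cap\mathsf{pre}(X))\cup\mathsf{pre}(Y)$. Here $\mathsf{pre}(X)$ is
the set of states with an enabled transition whose targets all lie in $X$. Unfolding
both fixpoints gives a circuit of size $O(g^3+g|\T_\emptyset|)$ for non-emptiness, which
is monotone in the absence of axioms. Its dual is a pinpointing circuit.

For a translation, take the pinpointing circuit from Theorem~\ref{thm:tame}, and replace
the label of each axiom by the disjunction of the labels of the axioms that produce it.
This gives a pinpointing circuit of size $2^{O(n'^2\ell')}|\T_\emptyset|$. Both claims
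now follow from Theorem~\ref{thm:size}. \qed
\end{proof}

Finally, the gap also occurs in a language that is tractable without any bound on the
signature. A \emph{simple class diagram} is a set of axioms of three kinds: a class is
the disjoint union of given subclasses; a role is a bijection between two given
classes; or a class is empty. We require that the partitions form a forest, with each
class partitioned at most once, and that each role occurs only once. Only finite models
are considered.

\begin{corollary}
Whether a simple class diagram forces a class to be empty is decidable in polynomial
time. For diagrams of length $m$, pinpointing circuits for this property can require
size $2^{m^{\Omega(1)}}$.
\end{corollary}
\begin{proof}
As in~\cite{LN90}, each axiom gives a homogeneous linear equation on the sizes of
classes. Every non-zero solution in natural numbers is realized by choosing disjoint
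sets for the roots, splitting them along the forest, and adding bijections. Hence
linear programming decides the problem.

For the lower bound, take classes $A_u,B_v,E_{uv},E'_{uv}$ for $0\le u,v<N$. Partition
$A_u$ into the classes $E_{uv}$, and $B_v$ into the classes $E'_{uv}$. Add bijections
between $E_{uv}$ and $E'_{uv}$, and between $A_0$ and every $A_u$ and $B_v$. Declare
$E_{uv}$ empty for $(u,v)\notin G$. The sizes of the $E_{uv}$ describe exactly the
regular multigraphs with edges in $G$. So $A_0$ can be non-empty iff $G$ has a perfect
matching, and we conclude as in Theorem~\ref{thm:size}. \qed
\end{proof}

\section{Conclusions}

We classified the logics between \DL{ALC} and \DL{ALCHOIQ}, under both semantics, by the
size of their calculi and pinpointing circuits in terms of the signature. This size is
single exponential, unless inverse roles and counting are combined with nominals or with
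finite models; then it is doubly exponential. For \DL{ALCIF} over finite models, linear
programming is exponentially faster than saturation, and than any method that produces
a monotone pinpointing circuit.

Our results concern the worst case. We did not optimize the constants in the exponents,
and the calculus of Theorem~\ref{thm:tame} is not meant to be goal-directed. The results
do show what a rule-based reasoner for the hard settings must provide: exponentially
long inferences, and a way of choosing among them other than saturation.

One direction for future work is a reasoner that applies ordinary rules first, and calls
a linear programming solver only on the types that it has encountered. Another is to
study pinpointing circuits with negation. These stay single exponential for \DL{ALCIF}
over finite models, but it is not clear how to turn them into explanations that an
ontology engineer can read.

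\end{document}
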